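# A short proof of convergence of the weighted expected residual method for stochastic variational inequality problems

Claude

*Autonomous unpublished manuscript*

*Keywords:* Stochastic variational inequality; Regularized gap function; Quasi-Monte Carlo method; Stationary point; Convergence

**Abstract.** This paper gives a short proof of the convergence theorem of Lu and Li for quasi-Monte Carlo approximations of the weighted expected residual minimization (WERM) problem. We assume that the objective is finite on the feasible set and that the quadrature converges for certain fixed integrable functions. If the mapping is continuous in the decision variable, then accumulation points of optimal solutions are optimal. If it is continuously differentiable and satisfies a local moment condition, then accumulation points of stationary points are stationary. The second statement and the differentiability of the objective both follow by averaging one elementary inequality.

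## 1. Introduction

Many equilibrium models take the form of a variational inequality. When the data are random, a single decision rarely solves the inequality for every realization. One then minimizes an expected residual and replaces the expectation by a finite sum. It must be shown that solutions of these finite problems lead to solutions of the original one.

Chen and Fukushima [1] introduced this approach for stochastic linear complementarity problems. Luo and Lin [6,7] carried it over to affine and nonlinear variational inequalities, with the regularized gap function of Fukushima [3] as residual. Ma et al. [8] treated affine mappings with a nonlinear perturbation. For the same class, Lu and Li [5] proposed the WERM problem, whose objective is a convex combination of the first two moments of the gap function. Their main result is the convergence of the optimal solutions and stationary points of its quasi-Monte Carlo approximations.

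The shortest earlier route to this result that we know is the general one of stochastic programming [13]. It combines four theorems: differentiability of the gap function [2,3], differentiation under the expectation, a uniform law of large numbers for values, and another for gradients. The last two must also be adapted to deterministic nodes. More general approximation theories are due to Pennanen and Koivu [11] for optimal solutions, to Milz [9] for stationary points, and to Tian and Royset [14] for nonsmooth integrands under independent sampling.

Our proof invokes none of these results. For stationary points, we bound the increment of the weighted residual directly, in inequality (8). Its expectation gives the gradient of the objective, and its quadrature sum gives the convergence theorem. No uniform convergence, term-by-term estimate of gradient differences or bound on Lagrange multipliers is needed. The ingredients are classical. Freezing the maximizer is the idea behind Danskin's theorem [2], local oscillation functions appear in Huber [4], and the argument for optimal solutions is Wald's [15]. Our contribution is the shorter proof obtained by letting one inequality do all the first-order work.

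Only the abstract, introduction and preliminaries of [5] were available to us. The hypotheses below are therefore our own formulation of the theorem announced there, and we have not compared them line by line with those of its Section 4. They require no affine structure, monotonicity, Lipschitz continuity of the Jacobian, or compactness of the feasible set or sample space. Remarks 3.1 and 4.1 verify the moment and quadrature conditions in the usual settings. The error bound and level set results of [5] are not considered.

Section 2 fixes the notation. Section 3 introduces the WERM problem, proves the basic inequality and describes the discrete approximation. Section 4 contains the two parts of the convergence theorem.

## 2. Preliminaries

Let $S\subseteq\mathbb R^n$ be nonempty, closed and convex. Let $\Omega\subseteq\mathbb R^m$ be a sample space with probability density $\rho$ and expectation $E$. Throughout, $F:\mathbb R^n\times\Omega\to\mathbb R^n$ is continuous in $x$ and measurable in $\omega$. The stochastic variational inequality asks for $x\in S$ such that, almost surely,

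$$(u-x)^\top F(x,\omega)\ge0\quad\text{for all }u\in S.\tag{1}$$

Affine mappings with a nonlinear perturbation are the case $F(x,\omega)=M(\omega)x+Q(x,\omega)$.

Fix $\alpha>0$ and a symmetric positive definite matrix $G$, and write $\|x\|_G^2=x^\top Gx$. The regularized gap function $g$ is defined by

$$h(x,u,\omega):=(x-u)^\top F(x,\omega)-\frac\alpha2\|x-u\|_G^2,\qquad g(x,\omega):=\max_{u\in S}h(x,u,\omega).\tag{2}$$

Completing the square in $u$ shows that the maximum is attained at

$$H(x,\omega):=\operatorname{Proj}_{S,G}\bigl(x-\alpha^{-1}G^{-1}F(x,\omega)\bigr),\tag{3}$$

where $\operatorname{Proj}_{S,G}$ is the projection onto $S$ in the $G$-norm. The projection is nonexpansive in that norm, so $H$ and $g$ are continuous in $x$ and measurable in $\omega$. Taking $u=x$ in (2) gives $g\ge0$ on $S$. The extrema over compact sets used below are measurable in $\omega$, since they can be computed over countable dense subsets.

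A point $x\in S$ is *stationary* for $\min_S f$ if $f$ is differentiable at $x$ and

$$\nabla f(x)^\top(u-x)\ge0\quad\text{for all }u\in S.\tag{4}$$

We recall the multiplier form of (4). Suppose that $S=\{x:c_i(x)\le0,\ i=1,\dots,p\}$, where the $c_i$ are convex and differentiable on $\mathbb R^n$. Suppose also that Slater's condition holds, that is, all the $c_i$ are negative at some common point. For $x\in S$, the Kuhn–Tucker theorem [12, Theorems 28.2 and 28.3], applied to the linear objective $u\mapsto\nabla f(x)^\top u$, states that (4) holds if and only if there are $\mu_i\ge0$ with

$$\nabla f(x)+\sum_{i=1}^p\mu_i\nabla c_i(x)=0,\qquad \mu_ic_i(x)=0\quad(i=1,\dots,p).\tag{5}$$

## 3. The WERM problem and its properties

For a weight $\lambda\in[0,1]$, the WERM problem is

$$\min_{x\in S}\ \theta(x):=E[\ell(x,\cdot)],\qquad \ell:=\lambda g+(1-\lambda)g^2.\tag{6}$$

We suppose that $\theta$ is finite on $S$.

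Fix $x^*\in S$, and let $B_\delta$ be the closed Euclidean ball of radius $\delta$ about $x^*$. We omit $\omega$ when no confusion can arise, and write $\nabla F$ for the transposed Jacobian in $x$. The following condition is used only for stationary points.

**(A)** For every $\omega$, $F(\cdot,\omega)$ is continuously differentiable. There are $\delta_0>0$ and measurable functions $a,b:\Omega\to[1,\infty)$ such that $\|F\|\le a$ and $\|\nabla F\|\le b$ on $B_{\delta_0}\times\Omega$, and $\kappa:=(\lambda a+(1-\lambda)a^3)\,b$ is integrable.

When $F$ is continuously differentiable in $x$, we have

$$\nabla_xh(z,u)=F(z)+(\nabla F(z)-\alpha G)(z-u).\tag{7}$$

In this case, define

$$V(x,y,z):=\bigl[\lambda+(1-\lambda)(g(x)+g(y))\bigr]\,\nabla_xh(z,H(x))$$

and the two functions of $\omega$

$$v:=V(x^*,x^*,x^*),\qquad r_\delta:=\max_{x,y,z\in B_\delta}\|V(x,y,z)-v\|.$$

Since $V$ is continuous in $(x,y,z)$, we have $r_\delta(\omega)\to0$ as $\delta\downarrow0$ for every $\omega$.

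**Lemma 3.1.** *If $F(\cdot,\omega)$ is continuously differentiable, then*

$$\bigl|\ell(y,\omega)-\ell(x,\omega)-v(\omega)^\top(y-x)\bigr|\le r_\delta(\omega)\,\|y-x\|\quad\text{for all }x,y\in B_\delta.\tag{8}$$

**Proof.** Since $H(x)$ and $H(y)$ are maximizers in (2),

$$h(y,H(x))-h(x,H(x))\le g(y)-g(x)\le h(y,H(y))-h(x,H(y)).$$

By the mean value theorem, the outer terms equal $\nabla_xh(z,H(x))^\top(y-x)$ and $\nabla_xh(z',H(y))^\top(y-x)$ for some $z,z'\in[x,y]$. Multiply through by $\lambda+(1-\lambda)(g(x)+g(y))$. The middle term becomes $\ell(y)-\ell(x)$, which therefore lies between

$$V(x,y,z)^\top(y-x)\quad\text{and}\quad V(y,x,z')^\top(y-x),$$

whatever the sign of the factor. Both numbers are within $r_\delta\|y-x\|$ of $v^\top(y-x)$. ∎

Taking $x=x^*$ in (8) shows that $\ell(\cdot,\omega)$ is differentiable at $x^*$. As $x^*$ was arbitrary, it is differentiable at every point of $S$.

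**Lemma 3.2.** *Under (A), the functions $v$ and $r_\delta$ $(0<\delta\le\delta_0)$ are integrable, and $E[r_\delta]\to0$ as $\delta\downarrow0$. Moreover, $\theta$ is differentiable at $x^*$, with $\nabla\theta(x^*)=E[v]$.*

**Proof.** Let $x,y,z\in B_{\delta_0}$, and let $C$ denote constants independent of $x,y,z$ and $\omega$. The projection is nonexpansive and fixes $x^*$, so (3) gives $\|H(x)-x^*\|\le Ca$, and hence $\|z-H(x)\|\le Ca$. By (2) and (7),

$$|g(x)|\le Ca^2,\qquad\|\nabla_xh(z,H(x))\|\le Cab,\qquad\text{and so}\qquad\|V(x,y,z)\|\le C\kappa .$$

Thus $\|v\|$ and $r_\delta$ are at most $C\kappa$, and $E[r_\delta]\to0$ by dominated convergence. Taking expectations in (8) with $x=x^*$ gives

$$\bigl|\theta(y)-\theta(x^*)-E[v]^\top(y-x^*)\bigr|\le E[r_\delta]\,\|y-x^*\|\quad(y\in B_\delta),$$

which proves the last assertion. ∎

**Remark 3.1.** Let $F=M(\omega)x+Q(x,\omega)$, where $Q$ is continuously differentiable in $x$ and $\|\nabla Q\|\le L(\omega)$ on $B_{\delta_0}$. Then (A) holds if $\|M\|$, $\|Q(x^*,\cdot)\|$ and $L$ have finite fourth moments: take $a=b=C(1+\|M\|+\|Q(x^*,\cdot)\|+L)$. Second moments suffice when $\lambda=1$. If $\nabla Q$ is Lipschitz or Hölder continuous in $x$ with constant $L_1(\omega)$, one may take $\delta_0=1$ and $L=\|\nabla Q(x^*,\cdot)\|+L_1$.

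We now discretize (6). Let $\Omega_k\subset\Omega$ be a set of $N_k$ quasi-Monte Carlo nodes, with $N_k\to\infty$. The approximation problem is

$$\min_{x\in S}\ \theta_k(x):=E_k[\ell(x,\cdot)],\qquad E_k[\psi]:=\frac1{N_k}\sum_{\omega\in\Omega_k}\psi(\omega)\rho(\omega).\tag{9}$$

Any other nonnegative weights would serve equally well. The only property of the nodes that we use is the basic convergence

$$\lim_{k\to\infty}E_k[\psi]=E[\psi]\tag{10}$$

for fixed integrable functions $\psi$, which do not depend on $k$.

One might simply postulate (10) for all integrable $\psi$, and the quadrature hypotheses below would then be automatic. However, no choice of nodes satisfies (10) both for $\psi=1$ and for the indicator function of the countable set $\bigcup_k\Omega_k$. Each theorem therefore names the functions for which (10) is needed.

## 4. Convergence analysis

In both theorems, $x^*$ is an accumulation point of a sequence $\{x^k\}\subset S$. It belongs to $S$ because $S$ is closed. Limits in $k$ are taken along a subsequence on which $x^k\to x^*$.

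### 4.1. Limiting behavior of optimal solutions

Put $m_\delta(\omega):=\min_{x\in S\cap B_\delta}\ell(x,\omega)$. Then $0\le m_\delta\le\ell(x^*,\cdot)$, so $m_\delta$ is integrable. By continuity, $m_\delta$ increases to $\ell(x^*,\cdot)$ as $\delta\downarrow0$.

**Theorem 4.1.** *Let $x^k$ be an optimal solution of (9) for all large $k$, and let $x^*$ be an accumulation point of $\{x^k\}$. Suppose that (10) holds for $\ell(u,\cdot)$, $u\in S$, and for $m_\delta$ with $\delta$ small. Then $x^*$ is an optimal solution of (6), and $\theta_k(x^k)\to\theta(x^*)$ along the subsequence.*

**Proof.** Fix $u\in S$ and a small $\delta>0$. For large $k$ we have $x^k\in S\cap B_\delta$, so

$$E_k[m_\delta]\le\theta_k(x^k)\le\theta_k(u).$$

Let $k\to\infty$ and then $\delta\downarrow0$. By (10) and monotone convergence,

$$\theta(x^*)\le\liminf_k\theta_k(x^k)\le\limsup_k\theta_k(x^k)\le\theta(u).$$

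Hence $x^*$ is optimal. The choice $u=x^*$ gives the convergence of the values. ∎

### 4.2. Limiting behavior of stationary points

**Theorem 4.2.** *Let $x^k$ be a stationary point of (9) for all large $k$, and let $x^*$ be an accumulation point of $\{x^k\}$. Suppose that (A) holds at $x^*$, and that (10) holds for $v$ and for $r_\delta$ with $\delta$ small. Then $x^*$ is a stationary point of (6).*

*If $S$ is given by finitely many differentiable convex inequalities satisfying Slater's condition, the same statement holds with stationarity understood in the Karush–Kuhn–Tucker sense (5).*

**Proof.** Fix $u\in S$ and a small $\delta>0$. For large $k$, the point $x^k$ is interior to $B_\delta$. Apply $E_k$ to (8) with $x=x^k$ and $y=x^k+t(u-x^k)$, divide by $t$, and let $t\downarrow0$. Together with the stationarity of $x^k$, this gives

$$0\le\nabla\theta_k(x^k)^\top(u-x^k)\le E_k[v]^\top(u-x^k)+E_k[r_\delta]\,\|u-x^k\|.$$

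Let $k\to\infty$ and then $\delta\downarrow0$. By (10) and Lemma 3.2,

$$0\le E[v]^\top(u-x^*)=\nabla\theta(x^*)^\top(u-x^*).$$

Thus $x^*$ is stationary. The last assertion follows from the equivalence of (4) and (5), used for $\theta_k$ at $x^k$ and for $\theta$ at $x^*$. ∎

This completes the proof of the convergence theorem. The remaining remarks concern its scope.

**Remark 4.1.** The quadrature hypotheses can be checked from the data. Suppose that $F$ is jointly continuous in $(x,\omega)$ and, for Theorem 4.2, that $\nabla F$ exists and is jointly continuous too. Then $\ell(u,\cdot)$, $m_\delta$, $v$ and $r_\delta$ are continuous on $\Omega$, being values, or extrema over fixed compact sets, of jointly continuous functions.

(i) Let $\Omega=[0,1]^m$, let $\rho$ be continuous, and let the nodes be uniformly distributed. Then (10) holds for every continuous function [10], and (A) holds with constant $a$ and $b$. Both theorems apply without further moment or quadrature assumptions.

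(ii) Let $\Omega$ be closed, possibly unbounded, and let (10) hold for continuous functions of compact support. Then it holds for every continuous $\psi$ with $\|\psi\|\le w$, provided that $w$ is continuous and integrable and satisfies (10). Indeed, let $\chi:\Omega\to[0,1]$ be continuous with compact support. Both $\chi\psi$ and $w-\chi w$ satisfy (10), so

$$\limsup_k\|E_k[\psi]-E[\psi]\|\le2E[(1-\chi)w],$$

and the right side tends to zero as $\chi\uparrow1$. Taking $w=\ell(x^*,\cdot)$ shows that the quadrature hypothesis of Theorem 4.1 reduces to the pointwise convergence $\theta_k\to\theta$ on $S$. Taking $w=C\kappa$ shows that the one in Theorem 4.2 holds whenever the single function $\kappa$ is continuous and satisfies (10).

**Remark 4.2.** If the bounds in (A) are known only for $x\in S$, replace $B_\delta$ by the convex set $B_\delta\cap S$. The points $x^k+t(u-x^k)$ lie in this set for large $k$ and small $t$. The same proofs then give

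$$\theta(y)=\theta(x^*)+E[v]^\top(y-x^*)+o(\|y-x^*\|)\quad(y\in S)$$

and $E[v]^\top(u-x^*)\ge0$ for all $u\in S$. Thus Theorem 4.2 holds with gradients taken relative to $S$, and with ordinary gradients whenever these exist.

**Remark 4.3.** Suppose that $\{x^k\}$ is bounded and that the hypotheses of Theorem 4.1 (respectively, Theorem 4.2) hold at each of its accumulation points. Every subsequence then has a further subsequence to which the theorem applies. Hence, along the whole sequence, the distance from $x^k$ to the set of optimal solutions (respectively, stationary points) of (6) tends to zero. In the first case, the optimal values of (9) also converge to that of (6).
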